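\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\G}{\mathcal{G}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Terms}{\mathbb{T}}
\newcommand{\tup}[1]{\langle #1\rangle}
\newcommand{\dia}{\langle-\rangle}
\newcommand{\add}{\textbf{add}\ }
\newcommand{\del}{\textbf{del}\ }
\newcommand{\eff}{\rightsquigarrow}
\newcommand{\true}{\mathsf{true}}
\newcommand{\adom}{\mathrm{adom}}
\newcommand{\At}{\mathsf{At}}
\newcommand{\NEQ}{\mathrm{NEQ}}
\newcommand{\dllite}{\textit{DL-Lite}$_{\mathcal A}$}

\title{A Dichotomy of Inconsistency Semantics for the Safety of\\
Join-Bounded Knowledge and Action Bases}
\author{Claude}
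\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Golog Knowledge and Action Bases (GKABs) evolve a description logic ABox through programs that call deterministic services. A filter decides what happens when an update is inconsistent. Verification is known to be decidable, for all the usual filters, when each run meets boundedly many individuals. We show that beyond this bound the choice of filter is decisive. We introduce join-bounded GKABs, in which a bounded controller with full first-order queries drives an unbounded store. The store has restricted deletions, and is read by queries without negated atoms that join only on controller values and on one identifier per fact. Other values can be stored, passed to services and tested for inequality, without any bound. Under the b-repair semantics, which may keep any maximal consistent subset, we prove decidability for positive least-fixpoint properties built from such queries, and hence for the dual safety properties. Given the bound on the controller, verification even rewrites into a union of conjunctive queries with inequalities over the initial ABox. Among all filters that satisfy four basic postulates, b-repair is the only one with this decidability property. Every other one, including rejection, intersection of repairs and bold evolution, makes reachability undecidable for the same class.
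\end{abstract}

\section{Introduction}

Knowledge and Action Bases (KABs) \cite{KAB} describe a domain by a description logic knowledge base, together with actions that change its facts and obtain new individuals from external services. Since an action may contradict the ontology, the framework has been extended with mechanisms that repair the resulting facts \cite{CKMSZ}. Calvanese, Montali and Santoso \cite{CMS} added Golog programs, obtaining GKABs, and made the treatment of inconsistency a parameter of the semantics, called a \emph{filter}. They asked whether inconsistency management changes the power of these systems. For actions with unrestricted first-order queries, they gave reductions from three repair-based filters to the standard one, which rejects inconsistent updates.

The decidability results in this line of work assume \emph{run-boundedness}: a run may meet only boundedly many individuals over its whole lifetime \cite{DCDS,KAB,CKMSZ,CMS}. This excludes processes that keep revising a document or extending a log. It also hides the effect of the filter on decidability, since the resulting systems all have finite abstractions. Two questions remain. Can inconsistency-aware systems be verified when their data and their service calls are unbounded? And does the answer depend on how inconsistency is handled?

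In this paper, we answer both questions for a class that we call \emph{join-bounded} GKABs. It contains all run-bounded GKABs. It requires a bound only for service results that are joined or otherwise tested for equality, and it restricts negation and deletion over the unbounded part of the data. Our contributions are the following.
\emph{(i)}~Under the b-repair semantics, positive least-fixpoint properties of join-bounded GKABs are decidable, and so are their negations, which are safety properties (Theorem~\ref{thm:dec}).
\emph{(ii)}~Given the bound, such a property can be rewritten into a union of conjunctive queries with inequalities over the initial ABox (Theorem~\ref{thm:rew}). When the bound is uniform, this allows verification for all initial data at once.
\emph{(iii)}~For every TBox, b-repair is the \emph{only} filter satisfying four basic postulates for which this verification problem is decidable (Theorem~\ref{thm:dich}). Withholding a single repair of a single update is enough to simulate counter machines.
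\emph{(iv)}~Several small extensions of the queries or of the temporal logic are undecidable (Proposition~\ref{prop:limits}). In particular, the full $\mu$-calculus, which is decidable in the run-bounded case, is out of reach here.

The closest technical work is by M\"uller-Olm, R\"uthing and Seidl \cite{MRS}. They decide equality assertions for programs with finitely many variables, uninterpreted functions and inequality guards, and show that equality guards lead to undecidability. We take from them the asymmetry between the two kinds of test, and carry it to unbounded relations with bulk updates, joins and constraints. Other decidable classes of uninterpreted programs also have finitely many variables \cite{MMV}. Unbounded data are handled by data nets \cite{LNORW} and by artifact systems \cite{DLV,CGGMR}. These models allow equality tests that we forbid, but they limit or lack the feedback of function results into the data, and they have no repairs. Restricting joins on invented values is a familiar idea for existential rules \cite{CGP}. Our algorithm follows the scheme of backward search in Noetherian spaces \cite{GL}. Its termination rests on an encoding of terms by polynomials, in the spirit of \cite{SMK}, and on the equivariant Hilbert basis theorem \cite{Cohen,GhoshLasota}, which has been applied to other infinite-state models in \cite{GhoshLasota,GhoshLopez}. To our knowledge, the connection between these methods and repairs, and the resulting classification of filters, are new.

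\section{Preliminaries}

We recall the setting of \cite{CMS}. We use only definitions from that paper.

\subsection{\dllite}

Let $\Delta$ be a countably infinite set of individuals, treated as standard names. A role $R$ is a role name $P$ or its inverse $P^-$, and a basic concept $B$ is a concept name $N$ or has the form $\exists R$. A TBox $T$ is a finite set of positive inclusions $B_1\sqsubseteq B_2$ and $R_1\sqsubseteq R_2$, negative inclusions $B_1\sqsubseteq\neg B_2$ and $R_1\sqsubseteq\neg R_2$, and assertions $(\mathsf{funct}\ R)$. As usual in \dllite, functional roles and their inverses are not specialized. An ABox $A$ is a finite set of facts $N(a)$ and $P(a,a')$, and $\adom(A)$ is its set of individuals. We call $A$ \emph{consistent} if $\tup{T,A}$ has a model. We use two standard results \cite{DLLite}.
\begin{itemize}
\item[(P1)] Over consistent ABoxes, the certain answers of a union of conjunctive queries (UCQ) are obtained by rewriting it with the positive inclusions. In particular, a fact is entailed iff it follows from a single fact of $A$ by a chain of positive inclusions.
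\item[(P2)] Propagating the negative inclusions along the positive ones yields a computable finite set $\mathit{cln}(T)$ of negative inclusions with the following property. An ABox is consistent iff, read as a database, it satisfies $\mathit{cln}(T)$ and the functionality assertions.
\end{itemize}
An \emph{ECQ} \cite{EQL} is a first-order formula whose atoms are UCQs, possibly with equalities, evaluated under certain answers. Its own variables range over $\adom(A)$.

\subsection{Inconsistency Management}

A \emph{b-repair} of an ABox is a maximal consistent subset of it. An \emph{update} is a triple $u=\tup{A,F^+,F^-}$ of ABoxes with $A$ consistent, and we put $U(u)=(A\setminus F^-)\cup F^+$. A \emph{filter} $f$ for $T$ assigns to each update $u$ a set $f(u)$ of consistent subsets of $U(u)$, called its \emph{outcomes}. The four filters of \cite{CMS} are as follows.
\begin{itemize}
\item The standard filter $f_S$ has the outcome $U(u)$ if this is consistent, and no outcome otherwise.
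\item The outcomes of $f_B$ are all the b-repairs of $U(u)$.
\item The only outcome of $f_C$ is the intersection of these b-repairs \cite{LLRRS}.
\item The bold evolution filter $f_E$ has as its outcome the b-repair of $U(u)$ that contains $F^+$, and no outcome if $F^+$ is inconsistent \cite{CKNZ}.
\end{itemize}

\subsection{Golog-KABs}

A GKAB $\G=\tup{T,A_0,\Gamma,\delta_0}$ has a TBox $T$, a consistent initial ABox $A_0$, a finite set $\Gamma$ of actions, and a program $\delta_0$. It uses finitely many service symbols and a finite set $\Delta_0\supseteq\adom(A_0)$ of individuals, called constants. An action $\alpha(\vec p)$ is a finite set of effects $Q\eff\add F^+,\del F^-$, where $Q$ is an ECQ and $F^+,F^-$ are sets of atoms. The arguments of these atoms are constants, parameters from $\vec p$, and free variables of $Q$. Atoms of $F^+$ may also contain service calls $g(\vec t\,)$ on such arguments. Programs are given by
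\[
\delta ::= \varepsilon \mid \textbf{pick}\ Q(\vec p).\alpha(\vec p) \mid (\delta|\delta) \mid \delta;\delta \mid
\textbf{if}\ \varphi\ \textbf{then}\ \delta\ \textbf{else}\ \delta \mid \textbf{while}\ \varphi\ \textbf{do}\ \delta ,
\]
where the \emph{guard} $Q$ is an ECQ and the \emph{condition} $\varphi$ is a Boolean ECQ.

The transition system $\Upsilon^f_\G$ consists of the states reachable from $\tup{A_0,\emptyset,\delta_0}$. In a state $\tup{A,m,\delta}$, the finite map $m$ records the results of past calls, and $\delta$ is the remaining program. Given the truth values of the conditions in $A$, the usual Golog rules determine which invocations $\textbf{pick}\ Q(\vec p).\alpha(\vec p)$ may come next, each with a new remaining program $\delta'$. We need two properties of these rules. Only finitely many remaining programs arise from $\delta_0$, by induction on $\delta_0$. And $\textbf{while}\ \true\ \textbf{do}\ (a_1|\cdots|a_n)$ repeatedly executes any one of the invocations $a_i$.

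A step chooses an available invocation and an answer of its guard. It then instantiates each effect with all answers of the effect's query. The calls that arise are evaluated: a call recorded in $m$ returns its recorded result, and any other call returns an arbitrary individual. This extends $m$ to $m'$ and yields an update $u$. The successors are the states $\tup{A',m',\delta'}$ with $A'\in f(u)$. The GKAB is \emph{run-bounded} if there is a bound on the total number of individuals in the ABoxes of any run.

\subsection{Verification Formalism}

Properties are written in the first-order $\mu$-calculus $\mu\mathcal L_A^{\mathrm{EQL}}$ \cite{KAB}:
\[
\Phi ::= Q \mid \neg\Phi \mid \Phi\wedge\Phi \mid \exists x.\Phi \mid \dia\Phi \mid Z \mid \mu Z.\Phi .
\]
Here $Q$ is an ECQ, and $\dia\Phi$ says that some successor satisfies $\Phi$. A quantifier ranges over the current active domain, and its variable keeps its value in later states. The duals of $\dia$ and $\mu$ are $[-]$ and $\nu$. We assume that bound variables are renamed apart.

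\section{Join-Bounded GKABs}

We separate a GKAB into a controller and a store by a syntactic typing. The typing does not change the semantics. In particular, any service may still return any individual.

Each concept or role name is declared to be a \emph{control} name or a \emph{data} name. Each argument position of a name, and each variable, gets one of three sorts: \emph{plain}, \emph{key} or \emph{opaque}. All positions of a control name are plain, and a data name has at most one key position. Each service is plain or opaque. Intuitively, plain values are few and can be used freely, keys identify the cases handled by the process, and opaque values form its unbounded content.

Atoms must be well-sorted. A plain position holds a constant, a plain variable, or a plain service applied to these. A key position holds a key variable. An opaque position holds a constant, a variable of any sort, or an opaque service applied to these.

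The \emph{parameters} of a query are the variables whose values are supplied from outside, either by an action invocation or by an enclosing quantifier of a temporal formula. Its other variables are \emph{local}. The free variables of a guard are local to the guard.

\begin{definition}[Queries]
A \emph{control query} is an ECQ over control names and plain variables, whose local ECQ variables are relativized to the individuals in control facts. A \emph{data query} is a disjunction of formulas
\[
\exists\vec y.\,(\beta_1\wedge\dots\wedge\beta_n\wedge E\wedge s_1\neq t_1\wedge\dots\wedge s_k\neq t_k)\qquad(n,k\geq0)
\]
with the same free local variables, each satisfying the following conditions.
\begin{itemize}
\item The $\beta_i$ are atoms over data names, each evaluated under certain answers. Each of their opaque positions holds a local opaque variable that occurs nowhere else in $\beta_1,\dots,\beta_n$.
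\item $E$ is a control query, for which the variables of the $\beta_i$ count as parameters.
\item The $s_j,t_j$ are variables or constants. Every local variable occurs in some $\beta_i$ or is a local variable of $E$.
\end{itemize}
\end{definition}

Thus a data query may join freely on plain and key variables, but it compares opaque values only by $\neq$. Every control query is a data query.

\begin{definition}[Typed and join-bounded GKABs]
A GKAB is \emph{typed} if it satisfies the following.
\begin{itemize}
\item No TBox assertion mentions both a control name and a data name, and positive inclusions relate positions of the same sort.
\item Conditions are control queries. Guards are data queries, whose free variables have the sorts of the action parameters.
\item Each effect has one of three forms:
\begin{itemize}
\item[(E1)] $E\eff\add F^+,\del F^-$, where $E$ is a control query and the atoms may use action parameters of any sort;
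\item[(E2)] $Q\eff\add F^+$, where $Q$ is a data query and $F^+$ consists of data atoms without plain calls;
\item[(E3)] $\beta\eff\del\{\beta\}$, where $\beta$ is a data atom. This deletes all facts that match $\beta$.
\end{itemize}
\end{itemize}
A typed GKAB is \emph{$b$-join-bounded} under $f$ if, in every state of $\Upsilon^f_\G$, the recorded plain calls have at most $b$ distinct results outside $\Delta_0$. It is \emph{join-bounded} under $f$ if this holds for some $b$.
\end{definition}

A typed GKAB without plain services is $0$-join-bounded under every filter. At the other extreme, every run-bounded GKAB is join-bounded if we declare all names to be control names and everything to be plain. Indeed, its calls take their arguments from boundedly many individuals.

An \emph{input} for a typed GKAB $\G$ is a consistent ABox that has the same control facts as $A_0$ and has only constants in its plain positions. Its other positions may hold arbitrary individuals. We write $\G[A]$ for $\G$ started from the input $A$, with $\Delta_0$ unchanged.

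\begin{definition}[Positive formulas]
The \emph{positive formulas} are given by
\[
\Phi ::= \true \mid \exists\vec x.(Q(\vec x)\wedge\Phi) \mid \Phi\wedge\Phi \mid \Phi\vee\Phi \mid \dia\Phi \mid Z \mid \mu Z.\Phi ,
\]
where $Q$ is a data query with free local variables $\vec x$, possibly none. We abbreviate $Q\wedge\true$ by $Q$.
\end{definition}

For instance, $\mu Z.(Q\vee\dia Z)$ says that a state satisfying $Q$ is reachable, and its negation is a safety property. Positive formulas can also follow a case through several states and compare values seen at different times.

\begin{example}
Orders are keys. The data concepts $\mathsf{Open}$ and $\mathsf{Closed}$ hold orders, and the data roles below link an order to an opaque value. The services $\mathit{merge}$ and $\mathit{price}$ are opaque, and $T=\{(\mathsf{funct}\ \mathsf{draft})\}$. The program repeatedly executes one of three actions, where $\mathit{close}(o)$ has the guard $\mathsf{Open}(o)$:
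\[
\begin{array}{ll}
\mathit{revise}(): & \mathsf{Open}(o)\wedge\mathsf{draft}(o,v)\wedge\mathsf{note}(o,n)\eff\add\{\mathsf{draft}(o,\mathit{merge}(v,n)),\mathsf{log}(o,v)\}\\
\mathit{close}(o): & \true\eff\add\{\mathsf{Closed}(o)\},\del\{\mathsf{Open}(o)\}\\
 & \mathsf{draft}(o,v)\eff\add\{\mathsf{quoted}(o,\mathit{price}(v))\}\\
\mathit{bill}(): & \mathsf{Closed}(o)\wedge\mathsf{draft}(o,v)\eff\add\{\mathsf{billed}(o,\mathit{price}(v))\}.
\end{array}
\]
Revision produces competing drafts, and the filter chooses among them. Under $f_B$, the ABox and the nesting of calls grow without bound. Theorem~\ref{thm:dec} nevertheless decides whether any input over $\mathsf{Open}$, $\mathsf{draft}$ and $\mathsf{note}$ can reach $\exists o,v,w.(\mathsf{quoted}(o,v)\wedge\mathsf{billed}(o,w)\wedge v\neq w)$. None can, because $\mathsf{draft}$ is functional and $\mathit{price}$ is deterministic.
\end{example}

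\section{Verification under B-Repairs}

Our first main result eliminates both the program and the temporal operators.

\begin{theorem}\label{thm:rew}
Given a typed GKAB $\G$, a number $b$, and a closed positive formula $\Phi$, one can compute a Boolean UCQ with inequalities $q$ that has the following property. For every input $A$ such that $\G[A]$ is $b$-join-bounded under $f_B$,
\[
\Upsilon^{f_B}_{\G[A]}\models\Phi \quad\text{iff}\quad q \text{ holds in } A \text{ read as a database.}
\]
\end{theorem}

We first replace the results of opaque calls by terms, and then evaluate $\Phi$ symbolically over the resulting system. Lemmas~\ref{lem:free}--\ref{lem:acc} are proved in the appendix.

Two simplifications apply throughout. First, by (P1), we replace each atom of a data query by the disjunction of the atoms from which it follows, using fresh local variables for unused role arguments. Positive inclusions respect sorts, so the result is again a data query. It can now be evaluated directly on the stored facts. Second, no assertion links control names with data names. Hence control queries depend only on control facts, and a b-repair is the union of a b-repair of the control facts and one of the data facts.

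\subsection{From B-GKABs to Free Systems}

A functionality assertion demands equalities, which is what our queries avoid. The following observation removes this difficulty.

\begin{lemma}\label{lem:sep}
For data atoms $\beta_1,\dots,\beta_n$, one can compute a positive Boolean combination $\mathit{sep}(\beta_1,\dots,\beta_n)$ of inequalities between their arguments, which holds under an assignment iff the $n$ resulting facts are pairwise distinct and form a consistent set.
\end{lemma}
\begin{proof}
Two atoms with the same name yield distinct facts iff they differ in some argument. Violating an inclusion of $\mathit{cln}(T)$ by $\beta_i$ and $\beta_j$, where possibly $i=j$, amounts to one or two equalities between their arguments. We negate each such condition. Finally, two \emph{distinct} facts $R(x,y)$ and $R(x',y')$ satisfy $(\mathsf{funct}\ R)$ iff $x\neq x'$. By (P2), the conjunction of all these conditions is as required.
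\end{proof}

Fix $\G$ and $b$. Let $D=\Delta_0\cup\{d_1,\dots,d_b\}$, where the $d_i$ are new symbols outside $\Delta$. Let $\Terms$ be the set of ground terms built from $\Delta\cup D$ with the opaque service symbols.

A \emph{control state} $c=\tup{C,\hat m,\delta}$ consists of a consistent set $C$ of control facts over $D$, a partial map $\hat m$ from plain calls over $D$ to $D$, and a remaining program. There are finitely many control states. A \emph{store} $X$ is any finite set of data facts with elements of $D$ in plain positions and elements of $\Terms$ elsewhere.

The \emph{free system} has the states $\tup{c,X}$. Its steps are defined as in $\Upsilon^{f_B}_\G$, with distinct terms treated as distinct individuals. The only differences are that plain calls return elements of $D$, and that an opaque call $g(\vec t\,)$ returns the term $g(\vec t\,)$. For an input $A$, let $\hat s_A=\tup{c_0,X_A}$. Here $X_A$ is the set of data facts of $A$, and $c_0$ consists of the control facts of $A_0$, the empty map, and $\delta_0$.

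\begin{lemma}\label{lem:free}
Let $A$ be an input.
\begin{itemize}
\item[(a)] If $\G[A]$ is $b$-join-bounded under $f_B$, then $\Upsilon^{f_B}_{\G[A]}$ and $\hat s_A$ satisfy the same closed positive formulas.
\item[(b)] Let $b\geq1$. A free state whose call map has all of $d_1,\dots,d_b$ among its results is reachable from $\hat s_A$ iff $\G[A]$ is not $(b-1)$-join-bounded under $f_B$.
\end{itemize}
\end{lemma}

The reason is that any consistent subset extends to a b-repair. Consequently, having more facts, or fewer coincidences among values, never prevents the system from keeping the facts that it needs.

\subsection{From Free Systems to Patterns}

Let $V$ be a finite set of variables. A \emph{configuration} over $V$ is a triple $\tup{c,X,v}$, where $\tup{c,X}$ is a free state and $v$ maps the plain variables of $V$ to $D$ and the others to $\Terms$.

\begin{definition}[Patterns]
A \emph{pattern} over $V$ is a formula $\exists\vec z.(\beta_1\wedge\dots\wedge\beta_n\wedge\psi)$, whose free variables are non-plain variables of $V$, such that:
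\begin{itemize}
\item each $\beta_i$ is a data atom with elements of $D$ in its plain positions, and a key variable in its key position if it has one;
\item each opaque position holds an opaque variable of $\vec z$ that occurs nowhere else in $\beta_1,\dots,\beta_n$, and each variable of $\vec z$ occurs in some $\beta_i$;
\item $\psi$ is a conjunction of equalities between key variables, and of inequalities between terms built from variables, $D$ and opaque service symbols.
\end{itemize}
A set $S$ of configurations is \emph{definable} if, for each control state and each assignment to the plain variables of $V$, membership in $S$ is expressed by a finite disjunction of patterns, evaluated in $X$ under $v$.
\end{definition}

\begin{lemma}\label{lem:closure}
Definable sets are effectively closed under the operations that interpret $\wedge$, $\vee$, $\exists\vec x.(Q(\vec x)\wedge\cdot)$ and $\dia$ in the free system. Inclusion between definable sets is decidable.
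\end{lemma}

\begin{lemma}\label{lem:acc}
Every ascending chain of definable sets over a fixed $V$ is eventually constant.
\end{lemma}

The patterns in such a chain can grow in the number of keys, in the number of facts per key, and in the depth of their terms. The proof of Lemma~\ref{lem:acc} handles all three by passing to ideals of polynomials in infinitely many indeterminates.

\subsection{From Patterns to Queries}

\begin{proof}[Proof of Theorem~\ref{thm:rew}]
By induction on a positive formula, we compute the set of configurations that satisfy it as a definable set. We work over the variables in scope, and assume that definable sets are given for the free fixpoint variables. Lemma~\ref{lem:closure} covers all operators except $\mu$. For $\mu Z.\Psi$, we iterate $\Psi$ starting from the empty set. The iterates are definable and ascending. By Lemma~\ref{lem:acc} two consecutive iterates coincide, and by Lemma~\ref{lem:closure} we detect this. That iterate is the least fixpoint, for all values of the variables in scope.

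Take the patterns obtained for $\Phi$ at $c_0$. By Lemma~\ref{lem:free}(a), it remains to evaluate them in $X_A$, all of whose arguments lie in $\Delta$. We eliminate key equalities by substitution, and discard patterns with some $d_i$ in an atom. We replace $g(\vec s\,)\neq g(\vec t\,)$ by $\bigvee_j s_j\neq t_j$, repeatedly. Any remaining inequality that contains a service symbol or some $d_i$ is true, except for $d_i\neq d_i$, which is false. What is left is a UCQ with inequalities.
\end{proof}

For fixed $\G$, $b$ and $\Phi$, verification over the inputs covered by Theorem~\ref{thm:rew} is therefore in $\mathrm{AC}^0$. For a single input, the bound need not be known.

\begin{theorem}\label{thm:dec}
Under $f_B$, the following problems are decidable for a typed GKAB $\G$ and a closed positive formula $\Phi$.
\begin{itemize}
\item[(a)] Provided that $\G$ is join-bounded, does it satisfy $\Phi$?
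\item[(b)] Given $b$ such that $\G[A]$ is $b$-join-bounded for all inputs $A$, and given a set of data names, is there an input $A$ whose data facts use only these names and for which $\G[A]$ satisfies $\Phi$?
\end{itemize}
\end{theorem}
\begin{proof}
(a) The target of Lemma~\ref{lem:free}(b) depends only on the control state, so it is definable. Its reachability is decided by the iteration above. We run this test for $b=1,2,\dots$ until it fails, which happens because $\G$ is join-bounded. This yields a bound, and we apply Theorem~\ref{thm:rew}.

(b) Compute $q$, and let $n$ bound the number of atoms in its disjuncts. Removing data facts from an input gives an input. So it suffices to try the inputs with at most $n$ data facts, and there are finitely many of these up to renaming outside $\Delta_0$.
\end{proof}

\section{Verification under Other Filters}

We now show that Theorem~\ref{thm:dec} characterizes the b-repair semantics. Fix a TBox $T$. For an update $u$, let $u_T$ be obtained by restricting its three components to the names that occur in $T$. We call a filter $f$ for $T$
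\begin{itemize}
\item \emph{conservative} if $f(u)=\{U(u)\}$ whenever $U(u)$ is consistent;
\item \emph{local} if it ignores and keeps the facts over names that do not occur in $T$, that is, $f(u)=\{A'\cup(U(u)\setminus U(u_T)) \mid A'\in f(u_T)\}$;
\item \emph{closed} if each outcome of $u$ contains every fact of $U(u)$ that it entails under $T$;
\item \emph{irredundant} if no outcome of $u$ is a proper subset of another.
\end{itemize}
The filters $f_S,f_B,f_C,f_E$ have all four properties. So does the filter that selects the b-repairs of maximum cardinality. More generally, any filter that selects some b-repairs, or returns the intersection of a nonempty selection, is closed and irredundant. We do not assume that $f$ is computable or invariant under renaming of individuals.

\begin{theorem}\label{thm:dich}
Let $f$ be a conservative, local, closed and irredundant filter for $T$. The following are equivalent.
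\begin{itemize}
\item[(1)] $f=f_B$.
\item[(2)] Verification of closed positive formulas under $f$ is decidable for the GKABs with TBox $T$ that are join-bounded under $f$.
\item[(3)] Reachability of a given control fact under $f$ is decidable for the typed GKABs with TBox $T$ that have no plain services and no key positions.
\end{itemize}
\end{theorem}

For example, let $T=\{N\sqsubseteq\neg M\}$ and $u=\tup{\{N(a)\},\{M(a)\},\emptyset}$. The b-repair $\{N(a)\}$ is not an outcome of $f_S$, $f_C$ or $f_E$. Hence all three lead to undecidability with this one-axiom TBox.

\subsection{From Counter Machines to GKABs}

We say that $f$ \emph{misses a repair} if there are an update $u$ over the names of $T$ and a b-repair $B$ of $U(u)$ such that no outcome of $u$ entails all facts of $B$.

\begin{lemma}\label{lem:undec}
If $f$ is conservative and local and misses a repair, then the problem in Theorem~\ref{thm:dich}(3) is undecidable.
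\end{lemma}
\begin{proof}
We use register programs, whose undecidability is classical \cite{LPP}. We include the short reduction, because services need not be injective. The main step is then to obtain an equality test from the filter.

\emph{Register programs.} A register program is a finite graph with an initial node. Its edges are labelled by assignments $r:=r'$ and $r:=g(r')$, and by tests $r=r'$ and $r\neq r'$. All registers initially hold a constant $0$. We simulate a two-counter machine with registers $r_1,r_2,t,t',z$ and services $\mathit{suc},\mathit{pre}$. The register $z$ is never changed. The operations on counter $i$ become the following paths:
\[
\begin{array}{ll}
\text{increment:} & t:=\mathit{suc}(r_i);\ \ t\neq z;\ \ t':=\mathit{pre}(t);\ \ t'=r_i;\ \ r_i:=t\\
\text{zero test:} & r_i=z\\
\text{nonzero test and decrement:} & r_i\neq z;\ \ r_i:=\mathit{pre}(r_i).
\end{array}
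\]
Consider a run, and let $n$ be the largest counter value simulated so far. Put $a_0=0$ and $a_{j+1}=\mathit{suc}(a_j)$ for $j<n$. By induction on the run, a counter with value $j$ is stored as $a_j$, and for $1\le j\le n$ we have $a_j\neq0$ and $\mathit{pre}(a_j)=a_{j-1}$. This uses the determinism of the services. Hence every run follows the computation of the machine. Conversely, the whole computation can be followed if the services answer as successor and predecessor on a sequence of distinct individuals. So the halting node is reachable iff the machine halts.

\emph{Assignments and inequality tests.} We store the current node in a control concept $\At$. We store each register $r$ as the only member of a data concept $X_r$ with an opaque position. These names do not occur in $T$, and the services are opaque. Each edge becomes an invocation that checks and moves $\At$, and the program repeatedly chooses among these invocations. The assignment $r:=g(r')$ has the effects $X_r(x)\eff\del\{X_r(x)\}$ and $X_{r'}(y)\eff\add\{X_r(g(y))\}$, and $r:=r'$ is analogous. The test $r\neq r'$ uses the guard
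\[
\NEQ=\exists x,y.(X_r(x)\wedge X_{r'}(y)\wedge x\neq y).
\]
Between simulated edges, the ABox will contain no facts over the names of $T$. Since $f$ is conservative, these steps behave as intended.

\emph{Equality tests.} Let $u=\tup{A,F^+,F^-}$ and $B$ witness that $f$ misses a repair. We declare the names of $T$ to be data names with plain positions, and put the individuals of $u$ into $\Delta_0$. We replace the test $r=r'$ by three consecutive steps:
\begin{enumerate}
\item Apply $\true\eff\add(A\cap B)$ and $\NEQ\eff\add A$.
\item Apply $\true\eff\add(F^+\cap B),\del F^-$ and $\NEQ\eff\add F^+$.
\item With the conjunction of the facts of $B$ as a guard, apply $\true\eff\del U(u)$.
\end{enumerate}
Suppose that the two registers are equal. The facts over $T$ are then $A\cap B$ after step~1, and $U(u)\cap B=B$ after step~2. Both sets are consistent, so the filter keeps them. Step~3 is enabled and removes all facts over $T$.

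Suppose that the registers differ. Step~1 produces the consistent set $A$, and the update of step~2, restricted to $T$, is exactly $u$. By locality, either step~2 has no successor, or the facts over $T$ after it form an outcome of $u$. No outcome entails $B$, so step~3 is blocked.

Thus the three steps can be completed iff $r=r'$. The GKAB is typed and has no plain services or key positions. Since $u$ and $B$ are fixed, it is computable from the machine.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dich}]
Theorem~\ref{thm:dec}(a) shows that (1) implies (2), and (3) is a special case of (2). Assume (3). By Lemma~\ref{lem:undec}, $f$ misses no repair. Let $u$ be an update over the names of $T$. Each b-repair $B$ of $U(u)$ is entailed by an outcome $A'$. As $f$ is closed, $B\subseteq A'$, and so $B=A'$ by maximality. Conversely, each outcome is contained in a b-repair, which we have just shown to be an outcome. By irredundancy the two coincide. Hence $f(u)=f_B(u)$. Both filters are local, so $f=f_B$.
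\end{proof}

\subsection{Limits of the Decidable Case}

The same encoding shows that there is little room to extend Theorem~\ref{thm:dec}.

\begin{proposition}\label{prop:limits}
Consider verification of positive formulas under $f_B$, for typed GKABs with an empty TBox and no plain services. This problem is not primitive recursive. It becomes undecidable if we allow any one of the following: (a)~joins on opaque variables in guards; (b)~negated ground data atoms in guards; (c)~the operator $[-]$; (d)~the operator $\nu$.
\end{proposition}
\begin{proof}
Control-state reachability is not primitive recursive for counter machines with increments, decrements and resets, and without zero tests \cite{Sch}. We represent a counter by the cardinality of a data concept with an opaque position. An increment performs $t:=\mathit{suc}(t)$ and adds the value of $t$ to the concept. A decrement picks a member and deletes it, and a reset is an effect (E3). In the free system every added term is new, so the simulation is exact. Lemma~\ref{lem:free}(a) transfers it to the GKAB.

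For (a)--(c), it suffices to implement the test $r=r'$ of a register program. For (a), use the guard $\exists x.(X_r(x)\wedge X_{r'}(x))$. For (b), apply $\NEQ\eff\add\{\mathsf{Diff}(0)\}$ and then use the guard $\neg\mathsf{Diff}(0)$. For (c), route the test through a new node with two outgoing edges. One continues unconditionally, and the other has the guard $\NEQ$ and leads to a dead end $\mathit{err}$. Then verify
\[
\mu Z.\big(\At(\mathit{halt})\vee([-]\neg\At(\mathit{err})\wedge\dia Z)\big).
\]

For (d), take an instance $(u_i,w_i)_{1\le i\le n}$ of Post's correspondence problem, and read its letters as unary opaque services. Use nodes $\ell_0,\dots,\ell_n$, where $\ell_0$ is initial. From each $\ell_j$ to each $\ell_i$ with $i\geq1$, add a path of $k_i=|u_i|+|w_i|+1$ edges. It applies the letters of $u_i$ to $r_1$, applies those of $w_i$ to $r_2$, and tests $r_1\neq r_2$. Consider $\nu Z.\bigwedge_i\dia^{k_i}(\At(\ell_i)\wedge Z)$. If the instance has no solution, this formula holds, since every new call may return a fresh individual. If it has a solution, then along that solution both registers undergo the same sequence of calls. The last test fails by determinism, and the formula is false.
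\end{proof}

\section{Conclusion}

For join-bounded GKABs, the treatment of inconsistency determines whether safety can be verified. Under b-repairs, positive formulas are decidable although the ABox and the nesting of service calls are unbounded, and for a given bound on plain results they reduce to a query over the initial data. Every other conservative, local, closed and irredundant filter gives the program an equality test on arbitrary values, and with it the power of counter machines. We have not determined the exact complexity of the decidable case. It also remains open which liveness properties of these systems are decidable.

\appendix

\section{From B-GKABs to Free Systems: Proof of Lemma~\ref{lem:free}}

We call the states and steps of $\Upsilon^{f_B}_{\G[A]}$ \emph{real}. We give a simulation in each direction.

\subsection{Covering Real States by Free States}

Let $s=\tup{A_s,m,\delta}$ be a real state and $\hat s=\tup{\tup{C,\hat m,\delta},X}$ a free state with the same program. Let $D(s)$ consist of $\Delta_0$ and the results of the plain calls in $m$. Define $D(\hat s)$ in the same way from $\hat m$. A bijection $h\colon D(\hat s)\to D(s)$ that fixes $\Delta_0$ extends to a partial map from $\Terms$ to $\Delta$ by
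\[
h(a)=a\ \text{ for } a\in\Delta,\qquad h(g(\vec t\,))=m(g(h(\vec t\,)))\ \text{ whenever the right side is defined.}
\]

\begin{definition}[Covering]
The state $\hat s$ \emph{covers} $s$ via $h$ if the following hold.
\begin{itemize}
\item The map $h$ sends $C$ onto the control facts of $A_s$, and $\hat m$ onto the plain part of $m$.
\item All key positions of $X$ hold elements of $\Delta$.
\item Every data fact of $A_s$ is the image under $h$ of a fact of $X$.
\end{itemize}
A substitution $\hat\rho$ \emph{lifts} $\rho$ if $h\circ\hat\rho=\rho$, and $\hat\rho$ sends plain variables into $D$ and key variables into $\Delta$.
\end{definition}

The value of a plain or key variable has at most one lift, because $h$ is injective on $D(\hat s)$ and on $\Delta$. The value of an opaque variable may have many.

\begin{lemma}\label{lem:liftq}
Let $\hat s$ cover $s$, and let the parameters of a data query have lifted values in $\hat s$. Then every answer in $s$ lifts to an answer in $\hat s$. For a control query, lifting is a bijection between the two sets of answers.
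\end{lemma}
\begin{proof}
The second claim holds because $h$ is an isomorphism between the control facts that respects constants and parameters. For the first, take a satisfied disjunct with values for its variables. For the fact matched by each $\beta_i$, choose a preimage in $X$, and read the lifted values off these preimages. Different occurrences of a plain or key variable receive the same value, since lifts are unique. For the same reason, the preimages agree with the constants and parameters in the atoms. An opaque variable has only one occurrence in the atoms. Lift the free local variables of $E$ by $h^{-1}$. Then $E$ holds by the second claim. The inequalities hold because terms with different images under $h$ are different.
\end{proof}

\begin{lemma}\label{lem:lifts}
Let $\hat s$ cover $s$ via $h$, and let $s'$ be a successor of $s$ with $|D(s')\setminus\Delta_0|\leq b$. Then some successor of $\hat s$ covers $s'$ via an extension of $h$.
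\end{lemma}
\begin{proof}
By Lemma~\ref{lem:liftq}, program conditions have the same truth values in $s$ and $\hat s$. So the invocation of the real step is available in $\hat s$, with the same remaining program. By the same lemma, the chosen answer of its guard lifts. We execute the action in $\hat s$ with this lift.

Only effects (E1) issue plain calls or change control facts, and their answers correspond bijectively. Hence the plain calls of the two steps correspond. We extend $h$ by sending unused symbols $d_i$ bijectively to $D(s')\setminus D(s)$, which the bound allows. Each plain call of the free step returns the preimage in $D$ of the real result. We extend $h$ further to terms by the call map of $s'$. Let $U$ and $\hat U$ be the real and the free ABox before repair. Their control facts correspond under $h$, and we choose corresponding b-repairs of them.

We claim that every data fact $\gamma\in U$ has a preimage in $\hat U$. If $\gamma$ is added by an effect, we lift the answer that produces it. The same effect then adds a preimage of $\gamma$. Otherwise $\gamma$ belongs to $A_s$ and is not deleted. Let $\hat\gamma\in X$ be a preimage. If an effect (E1) deleted $\hat\gamma$, the corresponding real answer would delete $\gamma$. If $\hat\gamma$ matched the atom of an effect (E3), then $\gamma$ would match it too. So $\hat\gamma\in\hat U$, and the claim follows.

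Choose exactly one preimage in $\hat U$ for each data fact of $s'$. The data facts of $s'$ are distinct and consistent, so they satisfy $\mathit{sep}$. Every inequality between their arguments also holds between the arguments of the preimages. By Lemma~\ref{lem:sep}, the chosen preimages form a consistent set. We extend it to a b-repair of the data facts of $\hat U$. Key positions still hold elements of $\Delta$, since their values are copied from key positions of $X$. The resulting free state covers $s'$.
\end{proof}

\subsection{Realizing Free States by Real States}

Fix an injection $\iota$ from the terms over $D\cup\adom(A)$ into $\Delta$ that is the identity on $\Delta_0\cup\adom(A)$. A real state \emph{realizes} a free state if it has the same program, its ABox and plain call map are the images under $\iota$ of those of the free state, and all its recorded opaque calls have the form $g(\iota(\vec t\,))\mapsto\iota(g(\vec t\,))$. The initial real state realizes $\hat s_A$.

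If $s$ realizes $\hat s$, then every successor of $\hat s$ is realized by a successor of $s$. To see this, answer each call by the image under $\iota$ of its free result. These answers agree with each other and with the recorded ones, because $\iota$ is injective. Query answers and b-repairs are preserved by injective renamings that fix $\Delta_0$.

\subsection{Putting the Simulations Together}

\begin{proof}[Proof of Lemma~\ref{lem:free}]
(a) Conjunction, disjunction, guarded quantification and $\dia$ commute with unions of ascending chains. Hence, in both systems, a positive formula holds iff one of its finite unfoldings holds. An unfolding expands each fixpoint finitely often and replaces the remaining occurrences by false. So we may assume that $\Phi$ has no fixpoints.

Suppose that $\hat s$ covers $s$ and $\hat v$ lifts $v$. By induction on the formula, whatever holds in $s$ under $v$ holds in $\hat s$ under $\hat v$. Guarded quantification uses Lemma~\ref{lem:liftq}. The case of $\dia$ uses Lemma~\ref{lem:lifts} and the bound. There $\hat v$ remains a lift, since $h$ is only extended. The state $\hat s_A$ covers the initial real state, which gives one direction. The other follows by the same induction for realization, with $v=\iota\circ\hat v$.

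(b) A free state that uses all $d_i$ is realized by a real state with $b$ plain results outside $\Delta_0$. Conversely, suppose that some real run obtains at least $b$ such results, and stop it at the first step where this happens. If the number exceeds $b$, identify some of the plain results that are new in this step, so that it becomes exactly $b$. This changes only calls that were not yet recorded. The modified step still has a successor, because every ABox has a b-repair. By Lemma~\ref{lem:lifts}, this successor is covered by a free state reachable from $\hat s_A$, and that state uses all $d_i$.
\end{proof}

\section{Computing with Patterns: Proof of Lemma~\ref{lem:closure}}

We allow positive Boolean combinations of inequalities inside a pattern, since disjunctive normal form turns the result into a disjunction of patterns. If an existential key variable occurs in no atom, but is equated with one that does, we eliminate it by substitution.

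\paragraph{Union and intersection.} For union, take the disjunction. For intersection, conjoin patterns pairwise after renaming their bound variables apart.

\paragraph{Guarded quantification.} Let $S$ be definable over $V\cup\vec x$. Fix a control state $c$ and values for the plain variables of $V$. To \emph{expand} a data query, we replace the plain variables among $\vec x$ and among its outer existential variables by elements of $D$ in all possible ways, and evaluate its control subqueries in $c$. This leaves finitely many conjunctions of data atoms and inequalities. We conjoin each with the patterns of $S$ for the chosen plain values, and quantify the remaining local variables. Each of these occurs in an atom of the query. An opaque one occurs there exactly once, and occurs in no atom of a pattern of $S$. So we obtain patterns.

\paragraph{The operator $\dia$.} Let $S$ be definable over $V$, and again fix $c$ and the plain values. We take a disjunction over the following finitely many choices:
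\begin{itemize}
\item an available invocation with its remaining program;
\item values in $D$ for its plain parameters;
\item results in $D$ for its new plain calls;
\item a b-repair of the updated control facts.
\end{itemize}
By the form of the effects, the plain calls and the updated control facts depend only on $c$ and these choices. So the choices determine the next control state $c'$. We treat the non-plain action parameters as additional free variables. Let $U$ be the updated store before repair, and let $\pi$ be a pattern of $S$ at $c'$. We express in three stages that some b-repair of $U$ satisfies $\pi$.

\emph{Eliminating the repair.} Every consistent subset of $U$ extends to a b-repair, and patterns are preserved when facts are added. Hence some b-repair satisfies $\pi$ iff $\pi$ has a match in $U$ whose set of facts is consistent. We distinguish cases according to which atoms are matched to the same fact. For each partition of the atoms into classes with equal names and equal plain entries, we keep one representative per class. We substitute its opaque variables for those of the other atoms in the class, and equate their key variables. Then we conjoin $\mathit{sep}$ of the representatives. By Lemma~\ref{lem:sep}, the disjunction of the resulting patterns expresses the required property of $U$.

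\emph{Eliminating the update.} Let $\exists\vec z.(\beta_1\wedge\dots\wedge\beta_n\wedge\psi)$ be one of these patterns. A fact belongs to $U$ iff it belongs to $X$ and is not deleted, or it is added. We take the disjunction over all ways of treating each $\beta_i$ in one of the following two manners.
\begin{itemize}
\item \emph{The fact is kept.} We leave $\beta_i$ in the pattern and conjoin the condition that it is not deleted. The effects (E1) delete a known finite list of atoms over $D$ and the parameters. The effects (E3) delete the facts that match a given atom. Being equal to a listed atom, or matching a given one, is either impossible or a conjunction of equalities among the arguments of $\beta_i$, the parameters and $D$. So not being deleted is a positive combination of inequalities.
\item \emph{The fact is added}, as an instance of an atom $\gamma$ of an effect with query $Q$. We take a fresh copy of the local variables, choose one conjunction in the expansion of $Q$, and replace the plain calls in $\gamma$ by their results. We discard the choice unless $\gamma$ has the name and the plain entries of $\beta_i$. Otherwise we replace $\beta_i$ by the chosen conjunction, quantify its local variables, and equate the key variables of $\beta_i$ and $\gamma$. For each opaque variable of $\beta_i$, we substitute the corresponding argument of $\gamma$. That variable occurs in no other atom, so the substitution changes only inequalities.
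\end{itemize}
The result is a disjunction of patterns about $X$, in which the opaque parameters occur in no atom.

\emph{Eliminating the parameters.} Finally, we apply guarded quantification with the guard of the invocation, for the chosen values of the plain parameters.

\paragraph{Inclusion.} It suffices to decide whether a pattern $\pi$ implies a disjunction of patterns $\pi_1\vee\dots\vee\pi_k$. Patterns are preserved when facts are added. So if there is a counterexample, there is one whose store consists only of the instances of the atoms of $\pi$. In such a store, $\pi_j$ is equivalent to a quantifier-free formula over $V$ and the variables of $\pi$, obtained by trying all maps from the atoms of $\pi_j$ to those of $\pi$. We therefore have to decide satisfiability over $\Terms$ of a Boolean combination of term equations. A conjunction of equations and inequalities is satisfiable iff the equations have a most general unifier that makes the two sides of no inequality identical. In that case, we can send the remaining variables to distinct fresh individuals. \qed

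\section{Termination: Proof of Lemma~\ref{lem:acc}}

\subsection{Invariant Ideals}

Let $\mathcal R=\mathbb Q[\,y_{i,j,l}\mid i,j\in\N,\ 1\le l\le4\,]$. We call $(i,j)$ a \emph{cell} in \emph{row} $i$. A \emph{shift} is a map $e(i,j)=(p(i),q_i(j))$ on cells, where $p$ and all $q_i$ are strictly increasing maps on $\N$. It acts on $\mathcal R$ by $y_{i,j,l}\mapsto y_{e(i,j),l}$. An ideal is \emph{invariant} if it is closed under all shifts. The next lemma is a special case of the equivariant Hilbert basis theorem of Ghosh and Lasota \cite{GhoshLasota}. We recall the standard proof.

\begin{lemma}\label{lem:hilbert}
There is no infinite strictly ascending chain of invariant ideals of $\mathcal R$.
\end{lemma}
\begin{proof}
Order the indeterminates lexicographically by $(i,j,l)$. Compare two monomials by their exponents at the largest indeterminate where they differ. This is a well-order, preserved by multiplication and by shifts. Suppose that $I_0\subsetneq I_1\subsetneq\cdots$, and choose $P_n\in I_{n+1}\setminus I_n$ with least leading monomial $M_n$. A monomial can be written as a finite sequence of rows, each a finite sequence of exponent vectors in $\N^4$. By Dickson's lemma and two applications of Higman's lemma \cite{Higman}, there are $n<n'$ and a shift $e$ such that $e(M_n)$ divides $M_{n'}$. The polynomial $e(P_n)$ lies in $I_{n'}$ and has leading monomial $e(M_n)$. Subtracting a suitable multiple of it from $P_{n'}$ gives an element of $I_{n'+1}\setminus I_{n'}$ with a smaller leading monomial, a contradiction.
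\end{proof}

\subsection{From Patterns to Polynomials}

\paragraph{Terms.} Enumerate $\Delta\cup D$ without repetition as $a_0,a_1,\dots$, and let $g_1,\dots,g_r$ be the opaque service symbols. Define polynomials by $\kappa_0=0$ and $\kappa_{k+1}(\vec x,x')=(\kappa_k(\vec x)+x')^2+x'$. Each $\kappa_k\colon\N^k\to\N$ is injective. Hence so is the coding $\#\colon\Terms\to\N$ given by
\[
\#a_j=(r+1)j,\qquad \#g_i(t_1,\dots,t_k)=(r+1)\,\kappa_k(\#t_1,\dots,\#t_k)+i .
\]
For each term $t$ with variables, there is a polynomial $P_t$ that computes the code of an instance of $t$ from the codes of the values of its variables.

\paragraph{Records and arrays.} Assign distinct natural numbers, called \emph{tags}, to the following finitely many objects: each data name together with a choice of entries from $D$ for its plain positions, each non-plain variable of $V$, and one dummy object. For a store $X$ and a valuation $v$, let $\mathit{Rec}(X,v)\subseteq\N^4$ consist of the following \emph{records}:
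\begin{itemize}
\item for each fact of $X$, its tag, the code of its key, and the codes of its at most two opaque arguments, with $0$ for absent entries;
\item for each non-plain $x\in V$, the tag of $x$ followed by $\#v(x),0,0$;
\item the dummy tag followed by $0,0,0$.
\end{itemize}
An \emph{array} for $(X,v)$ is a map $\mathbf a\colon\N^2\to\mathit{Rec}(X,v)$ such that the records in any one row have the same second entry. We evaluate a polynomial at $\mathbf a$ by giving $y_{i,j,l}$ the $l$-th entry of $\mathbf a(i,j)$.

\begin{lemma}\label{lem:poly}
For every pattern $\pi$ over $V$, there is $P_\pi\in\mathcal R$ such that $(X,v)$ satisfies $\pi$ iff $P_\pi(\mathbf a)\neq0$ for some array $\mathbf a$ for $(X,v)$.
\end{lemma}
\begin{proof}
Let $\pi=\exists\vec z.(\beta_1\wedge\dots\wedge\beta_n\wedge\psi)$. Its \emph{items} are the atoms $\beta_i$ and the non-plain variables of $V$. Each item has a tag. An atom carries the variable in its key position, if any, and a key variable of $V$ carries itself. Give the items distinct cells, so that two items share a row iff they carry key variables that are identical or are connected by equalities of $\psi$.

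We represent a variable of $V$ by the second indeterminate of its own cell. We represent a variable of $\vec z$ by the indeterminate for one of its occurrences in an atom. With these substitutions, put
\[
P_\pi=\prod_{\text{items }o}\ \prod_{\text{tags }\tau\neq\mathrm{tag}(o)}\big(y_{\mathrm{cell}(o),1}-\tau\big)\ \cdot\prod_{(s\neq t)\text{ in }\psi}(P_s-P_t).
\]

Given a match of $\pi$, place the record of each item in its cell. Records in the same row then have the same second entry. Fill each used row by repeating one of its records, and all other rows with the dummy record. This is an array at which no factor vanishes.

Conversely, let $P_\pi(\mathbf a)\neq0$. The cell of each item then holds a record with the tag of that item. For an atom, this is the record of a fact of $X$ with the right name and plain entries. For a variable, it is the record of its value under $v$. The condition on rows gives the same value to all occurrences of a key variable, and ensures the equalities of $\psi$. Each opaque variable of $\vec z$ has only one occurrence in the atoms. So we obtain a well-defined assignment that satisfies all atoms. It satisfies the inequalities because the last product is nonzero.
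\end{proof}

\subsection{The Chain Condition}

\begin{proof}[Proof of Lemma~\ref{lem:acc}]
There are finitely many control states and assignments to the plain variables. So we may fix them, and regard a definable set $S$ as a set of pairs $(X,v)$. Let
\[
I(S)=\{P\in\mathcal R\mid P(\mathbf a)=0 \text{ for every } (X,v)\notin S \text{ and every array } \mathbf a \text{ for } (X,v)\}.
\]
This is an ideal. It is invariant, because $e(P)(\mathbf a)=P(\mathbf a\circ e)$ for a shift $e$, and $\mathbf a\circ e$ is again an array for $(X,v)$.

Let $S\subsetneq S'$ be definable. Then $I(S)\subseteq I(S')$. Some pattern $\pi$ of $S'$ is satisfied by a pair outside $S$, and it is satisfied by no pair outside $S'$. By Lemma~\ref{lem:poly}, $P_\pi\in I(S')\setminus I(S)$. An infinite strictly ascending chain of definable sets would therefore give one of invariant ideals, contradicting Lemma~\ref{lem:hilbert}.
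\end{proof}

\end{document}
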